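# THE PRICE OF PRUNING IN ADAPTIVE CONTINUAL LEARNING: PAGING WITH LEARNING CURVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive continual learning exploits recurring tasks by storing a model for each task and refining it at every visit. In practice only $K$ models can be stored, and pruning one erases what it has learned. We ask how close an online pruning rule can come to the best pruning schedule in hindsight. We use an idealized cost model in which task identities are known and a model that serves $n$ rounds incurs regret $n^\beta$, with $0<\beta<1$. At $\beta=0$ this would be classical paging, whose randomized competitive ratio is $\Theta(\log K)$. We prove that refinement makes the ratio polynomial. For the square-root learning curve, every randomized rule has ratio at least $K^{1/2-o(1)}$, on streams with $K+1$ tasks and length exponential in $K$. A computationally unrestricted randomized rule attains $O(\sqrt K)$ on streams fixed in advance, so the exponent is optimal. More generally, the randomized ratio is $K^{1-\beta+o(1)}$ for every $\beta\ge 1/2$. The deterministic ratio is exactly $K$, and it is at most $2$ against schedules with half the capacity.

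## 1 INTRODUCTION

Continual learning (CL) concerns learners that meet a sequence of tasks and must keep what they have learned. In the Adaptive CL setting of [Anonymous], tasks recur, and the learner should recall and refine the relevant knowledge at each return. With $m$ tasks, $T$ rounds and $d$ parameters, the dimension-dependent part of the regret of their LEARN algorithm is $\tilde O(\sqrt{mdT})$. This is what one pays by following one square-root learning curve per task, however often the tasks alternate.

The guarantee assumes that knowledge is never discarded. The implementation of LEARN does discard it: slow learners with small weight are pruned, and at most 20 are kept [Anonymous, Appendices C and D.2]. A pruned task restarts its learning curve when it returns. Once there are more tasks than stored models, the natural way to extend the guarantee is to compete with the best pruning schedule of the same capacity.

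This resembles paging, where randomization gives a logarithmic competitive ratio, even when pages have different weights. Here, however, **the value of a stored model grows with use and is reset by pruning**. We show that this difference rules out any polylogarithmic ratio, and we determine the exponent that replaces it for the square-root curve.

### 1.1 Main contributions

All results concern the cost model of Section 2.

- We prove that every randomized pruning rule has competitive ratio at least $K^{\min\{1/2,\,1-\beta\}-o(1)}$. The bound needs no computational assumption. Its hard stream is exponentially long and is built from nested locally decodable codes.
- We give a randomized rule with ratio $O(K^{1-\beta})$. This settles the exponent for all $\beta\ge1/2$, including the curve behind the guarantee for LEARN.
- We show that the optimal deterministic ratio is exactly $K$. The rule that attains it is simple, and is 2-competitive against schedules with half its capacity. Pruning by frequency or recency has unbounded ratio.

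### 1.2 Related work

**Learning with recurrence** Regret bounds for comparators that return to a small pool go back to Bousquet and Warmuth [2002]; see also Zheng et al. [2019]. Recent work treats data reuse across recurrences [Gafni et al., 2026] and the computational cost of exploiting them [Assos et al., 2026]. Chen et al. [2022] bound the memory needed to retain all tasks. Our question is which tasks to give up when they do not all fit.

**Competitive paging** Paging has deterministic ratio $K$ [Sleator and Tarjan, 1985] and randomized ratio $\Theta(\log K)$ [Fiat et al., 1991]. The same holds with fixed page weights [Young, 2002, Bansal et al., 2012]. Li and Li [2026] study the caching of model adapters together with learned routing. We know of no earlier competitive analysis in which eviction resets a learning curve.

**Sources of our techniques** The closest lower bound is by Bansal et al. [2021]. They encode online set cover [Alon et al., 2009] in caching with clean and dirty pages, and obtain a conditional $\Omega(\log^2K)$ bound for polynomial-time algorithms. The probes in our reduction adapt their encoding. We also use low-degree decoding along lines [Beaver and Feigenbaum, 1990], recursion in the spirit of proof composition [Arora and Safra, 1998], and random samplers [Zuckerman, 1997]. Our deterministic rule modifies Landlord [Young, 2002]. Our randomized rule uses the exponential perturbations of Kalai and Vempala [2005].

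## 2 PROBLEM FORMULATION

A stream is a sequence of tasks $p_1,\dots,p_T$, fixed in advance. A **schedule** of capacity $K$ is a sequence of banks $B_0=\emptyset,B_1,\dots,B_T$ with
$$p_t\in B_t\subseteq B_{t-1}\cup\{p_t\},\qquad |B_t|\le K .$$
One slot may be viewed as the fast learner and the others as slow learners. An online **pruning rule** chooses $B_t$ from $p_1,\dots,p_t$ and its own randomness.

A **life** of task $p$ is a maximal interval of rounds during which $p\in B_t$. Its **length** is the number of those rounds with $p_t=p$. For fixed $\beta\in(0,1)$, define
$$\mathrm{Cost}\triangleq\sum_{\text{lives}}(\text{length})^\beta ,$$
and let $\mathrm{OPT}_K$ be the least cost of a schedule of capacity $K$.

Suppose each life runs a fresh base learner whose expected regret on $n$ examples is $\Theta(n^\beta)$. Then the total expected regret is $\Theta(\mathbb E[\mathrm{Cost}])$. One example is memorizing random labels of inputs $i$ drawn with probability proportional to $i^{-1/\beta}$ [Hutter, 2021]. For $\beta=1/2$ and $K\ge m$, never pruning costs at most $\sqrt{mT}$, which matches the dependence on $m$ and $T$ in the bound for LEARN.

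The model gives away task identities, and it excludes transfer between tasks and compression of models. Our lower bounds therefore concern pruning rules, rather than all memory-bounded learners.

A rule is **$\rho$-competitive** if $\mathbb E[\mathrm{Cost}]\le\rho\,\mathrm{OPT}_K+c$ on every stream, for some $c$ independent of the stream. We study two questions.

**Question 2.1** (Price of pruning). What is the smallest competitive ratio, with and without randomization?

**Question 2.2** (Spare capacity). Can a larger bank make up for not knowing the future?

## 3 OPTIMAL PRUNING AND ITS LIMITS

Section 3.1 describes two pruning rules. Section 3.2 states the lower bounds and the matching guarantees, and Section 3.3 outlines the hard stream.

### 3.1 Algorithm description

The deterministic rule credits each model with the regret already spent on training it.

**Algorithm 1** Credit pruning. At round $t$:

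1. If $p_t\notin B_{t-1}$ and the bank is full, subtract the smallest credit from all $K$ credits. Prune one model whose credit is zero.
2. If $p_t\notin B_{t-1}$, start a model for $p_t$ with credit zero.
3. If this is the $n$-th round served by that model, add $n^\beta-(n-1)^\beta$ to its credit.

The randomized rule follows the best plan for the past under perturbed costs. Let $n_t(p)$ count the rounds of task $p$ up to time $t$. A **plan** $S$ is a finite set of pairs $(p,i)$ with $i\ge1$, each meaning "prune $p$ after its $i$-th round". It keeps the bank
$$B_t(S)\triangleq\{p_t\}\cup\{p: n_t(p)\ge1,\ (p,n_t(p))\notin S\}.$$

A **block** is a set $v=\{p\}\times\{a2^j,\dots,(a+1)2^j-1\}$ with integers $a\ge1$ and $j\ge0$. Its weight is $w_v\triangleq|v|^\beta$. Let $\lambda(S,p,i)$ be the size of the largest block that contains $(p,i)$ and is disjoint from $S$, or $0$ if there is none.

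**Algorithm 2** Perturbed pruning. Draw independent $\xi_v\sim\mathrm{Exp}(1)$ for all blocks. At round $t$:

1. Give a plan the score $C_t(S)=\infty$ if $|B_s(S)|>K$ for some $s\le t$. Otherwise set
$$C_t(S)\triangleq\sum_{v:\,v\cap S\ne\emptyset}w_v\xi_v+\sum_{s\le t}\max\{1,\lambda(S,p_s,n_s(p_s))\}^{\beta-1}.$$
2. Let $S_t$ minimize $C_t$, and set $B_t\leftarrow(B_{t-1}\cap B_t(S_t))\cup\{p_t\}$.

### 3.2 Theoretical analysis and insights into pruning

Our main result is the following lower bound. All proofs are in the Appendix.

**Proposition 3.1** (Lower bound). *Fix $\beta\in(0,1)$ and $\varepsilon>0$, and let $\gamma\triangleq\min\{1/2,1-\beta\}$. For all sufficiently large $K$, no randomized pruning rule is $K^{\gamma-\varepsilon}$-competitive. Moreover, for every rule there is a stream with $K+1$ tasks and $2^{O(K)}$ rounds on which*
$$\mathbb E[\mathrm{Cost}]\ge K^{\gamma-\varepsilon}\,\mathrm{OPT}_K .$$

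**Proposition 3.2** (Upper bound). *For every $\beta\in(0,1)$ there is a constant $C_\beta$ such that, for every $K$ and every stream, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Cost}]\le C_\beta K^{1-\beta}\,\mathrm{OPT}_K .$$

**Refinement is the source of hardness.** If a model stopped incurring regret after its first round, the ratio would be $\Theta(\log K)$. For every fixed $\beta\in(0,1/2]$, however small, it is at least $K^{1/2-o(1)}$. Short segments are not the cause. Stretching each round into $L$ rounds multiplies all costs by $L^\beta$ and preserves the lower bound.

The next result completes our answer to Question 2.1 and answers Question 2.2.

**Proposition 3.3** (Deterministic rules). *Let $\beta\in(0,1)$ and $1\le K'\le K$. On every stream, Algorithm 1 with capacity $K$ satisfies*
$$\mathrm{Cost}\le\frac{K}{K-K'+1}\,\mathrm{OPT}_{K'} .$$
*No deterministic rule of capacity $K$ is $\rho$-competitive for any $\rho<K$.*

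**Capacity helps more than randomization.** At $\beta=1/2$, randomization lowers the ratio from $K$ only to about $\sqrt K$. Doubling the bank lowers it to at most $2$.

### 3.3 The hard stream

The stream is divided into periods. Each period first trains a set of tasks at length, so that pruning any of them is expensive. It then presents short probes, which force the set of pruned tasks to satisfy a sequence of random monotone constraints.

The constraints ask for local views of codewords that agree with newly revealed random symbols. An online rule must change its codewords after each symbol. Slowly changing symbols are read at locations determined by quickly changing ones, so the changes multiply. As a result, the rule prunes a constant fraction of the trained tasks in every period.

An offline schedule encodes the future symbols in advance. Up to factors $K^{\varepsilon}$, it prunes only $\sqrt{K\Lambda}$ distinct trained tasks in $\Lambda$ consecutive periods, simultaneously for all $\Lambda$. Each time scale then contributes about $\sqrt K$ per period when $\beta=1/2$, against about $K$ for the online rule.

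## 4 EVALUATION OF COMMON PRUNING RULES

Two familiar rules have unbounded ratio for every $K\ge2$, even against schedules of capacity two.

**Frequency.** Pruning the model that has served the fewest rounds idealizes the weight-based pruning of LEARN. Present $K-1$ tasks for $N\ge2$ rounds each, and then alternate two new tasks $N$ times. The rule always prunes the newcomer and pays at least $2N$. In contrast, $\mathrm{OPT}_2\le(K+1)N^\beta$.

**Recency.** Repeat the following $N$ times: present one fixed task for $n$ rounds, and then $K$ one-round tasks that never return. Pruning the least recently used model costs at least $Nn^\beta$, whereas $\mathrm{OPT}_2\le(Nn)^\beta+NK$. The ratio diverges as $N,n\to\infty$.

## 5 CONCLUSION

When stored models improve with use, online pruning is polynomially worse than pruning in hindsight. In our cost model with square-root learning curves, the ratio is exactly $K$ for deterministic rules and $K^{1/2+o(1)}$ for randomized rules. Three questions remain open. For $\beta<1/2$ we only place the exponent between $1/2$ and $1-\beta$. We do not know the randomized ratio on streams of polynomial length. We also do not know a polynomial-time rule that matches Algorithm 2.

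## REFERENCES

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.

Anonymous. Adaptive continual learning: Rapid adaptation and knowledge refinement. Manuscript under double-blind review.

S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 1998.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 2012.

N. Bansal, J. Naor, and O. Talmon. Efficient online weighted multi-level paging. In *SPAA*, 2021.

D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.

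X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. In *FOCS*, 2022.

A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *Journal of Algorithms*, 1991.

T. Gafni, G. Iyengar, and A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.

M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

S. Li and J. Li. Learning to cache LoRA adapters and route requests for edge LLM serving. arXiv:2604.16583, 2026.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.

N. Young. On-line file caching. *Algorithmica*, 2002.

K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. In *NeurIPS*, 2019.

D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 1997.

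## A THEORETICAL ANALYSIS

### A.1 Proof of Proposition 3.1

We begin with two lemmas. The first is the standard probabilistic construction of a sampler.

**Lemma A.1.** *Let $\mathcal Z,\mathcal Y$ be finite sets, let $\delta\in(0,1)$, and suppose $2^{\delta D}\ge4|\mathcal Y||\mathcal Z|$. There are maps $H_1,\dots,H_D:\mathcal Z\to\mathcal Y$ with the following property. For every $\mathcal L\subseteq\mathcal Y$ with $|\mathcal L|\le\delta|\mathcal Y|/8$, at most $|\mathcal L|$ elements $z$ satisfy $H_s(z)\in\mathcal L$ for at least $\delta D$ indices $s$.*

*Proof.* Choose all values independently and uniformly. For fixed $\mathcal L$, each $z$ satisfies the condition with probability at most $(e/8)^{\delta D}\le2^{-\delta D}$. A union bound over sets $\mathcal L$ of size $\ell$ and over $\ell+1$ elements $z$ bounds the failure probability by
$$\sum_{\ell\ge1}|\mathcal Y|^\ell|\mathcal Z|^{\ell+1}2^{-\delta D(\ell+1)}<1.\qquad\square$$

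A **selection game** on a finite set $V$ consists of periods, each divided into steps. Every step has a nonempty upward-closed family $\mathcal U$ of subsets of $V$. The families are drawn at random in advance and revealed one at a time. The player starts each period with the empty set, and at each step enlarges its set to a member of $\mathcal U$.

Periods and steps are numbered from zero. A window is *aligned* if it starts at a multiple of its length.

**Lemma A.2.** *For every integer $h\ge2$ there is $c_h>0$ such that the following holds for all large $K$. There are an integer $A\ge c_hK^{1/(2h+1)}$ and a selection game with $A^{2h}\le|V|\le K$, with $A^{2h}$ periods of $A^h$ steps each, such that:*

*(a) Every online player ends each period with at least $c_h|V|$ elements in expectation.*

*(b) For every outcome, each period $\tau$ has a set $O_\tau$ that belongs to all of its families. For $0\le i<h$, the union of the sets $O_\tau$ over any aligned window of $A^{2i}$ periods has size at most $|V|A^{i+1-h}$.*

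*Proof.* **Parameters.** Let $\delta\triangleq1/(8h^2)$ and $r\triangleq h(h+2)$. Let $q$ be the largest prime with $q^{r(2h+1)}\le K$, and let $\mathbb F$ be the field of size $q$. Set
$$\kappa\triangleq\Big\lfloor\frac{\delta(q-1)}{2r}\Big\rfloor,\qquad A\triangleq\kappa^r,\qquad\Delta\triangleq2r\kappa,\qquad\mathcal Y\triangleq\mathbb F^r,\qquad\Sigma\triangleq\mathbb F^{q^h}.$$
Then $\Delta\le\delta(q-1)$ and $8A\le|\mathcal Y|$. Also $A=\Omega_h(q^r)$, and Bertrand's postulate gives $A=\Omega_h(K^{1/(2h+1)})$. We identify base-$A$ digits with the points of the grid $\{0,\dots,\kappa-1\}^r\subset\mathcal Y$.

Let $D\triangleq q^{h+1}$ and $X\triangleq A^hq^{h+1}$. For large $q$, Lemma A.1 supplies maps
$$H_1,\dots,H_D:\Sigma\to\mathcal Y,\qquad G_1,\dots,G_X:\Sigma^{A^h}\to\Sigma .$$
Put $J\triangleq D(q-1)$, so that $J^h\le q^r$. The ground set is $V\triangleq[X]\times\mathcal Y^h$, and $A^{2h}\le|V|\le K$.

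**Symbols.** Write the period index $\tau$ in base $A$, with digits $\tau_1,\dots,\tau_{2h}\in\mathcal Y$ starting from the least significant. A *$j$-stage* is an aligned window of $A^j$ steps, so an $h$-stage is a period. For $0\le j<h$, each $j$-stage receives an independent uniform symbol from $\Sigma$.

A *$j$-batch* is an aligned window of $A^h$ consecutive $j$-stages, that is, of $A^j$ periods. Its symbols form its *word* in $\Sigma^{A^h}$. The $j$-batch containing period $\tau$ is determined by $\tau_{j+1},\dots,\tau_{2h}$.

**Certificates.** A certificate for a step of period $\tau$ consists of words $z_0,\dots,z_{h-1}\in\Sigma^{A^h}$ and of $X$ labeled trees of depth $h$. The children of each internal node are indexed by $(s,\alpha)\in[D]\times(\mathbb F\setminus\{0\})$. A node of depth $i$ carries values $y_i,\dots,y_{h-1}\in\Sigma$ and an address $(u_{i+1},\dots,u_{2i})\in\mathcal Y^i$. We require three conditions.

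- **(C1)** The word $z_j$ has the symbol of the current $j$-stage at that stage's position in its batch. The root of tree $x$ has $y_j=G_x(z_j)$.
- **(C2)** Consider a node of depth $i$, an index $s$, and $i<j<h$. Some polynomial $g:\mathbb F\to\Sigma$ of degree at most $\Delta$ has $g(0)$ equal to the node's $y_j$, and $g(\alpha)$ equal to the $y_j$ of child $(s,\alpha)$ for every $\alpha\ne0$.
- **(C3)** Child $(s,\alpha)$ of a root has address $u_2=\tau_2+\alpha H_s(y_0)$. For a node of depth $i\ge1$, the child has address
$$\big(u_{i+2},\dots,u_{2i},\ \ \tau_{2i+1}+\alpha u_{i+1},\ \ \tau_{2i+2}+\alpha H_s(y_i)\big).$$

The *support* of a certificate is the set of pairs (tree index, leaf address). The family $\mathcal U$ of a step consists of the subsets of $V$ that contain the support of some certificate. It depends only on the time and the current symbols.

**Proof of (b).** Let each $z_j$ be the true word of the current $j$-batch. Fix $x$, $j$ and the digits $\tau_{2j+1},\dots,\tau_{2h}$. Then $G_x(z_j)$ is a function of the grid point $(\tau_{j+1},\dots,\tau_{2j})$. Extend it to a polynomial $\Psi_j:\mathcal Y^j\to\Sigma$ of degree below $\kappa$ in each of its $rj$ variables. For $j=0$ this is a constant.

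Label tree $x$ from the root down, using (C3) for addresses. At a node of depth $i\le j$, set
$$y_j=\Psi_j(u_{j+1},\dots,u_{2j}),$$
where $u_l$ is read from the address if $l\le2i$, and $u_l=\tau_l$ otherwise. This gives (C1). In passing to child $(s,\alpha)$, only the arguments $u_{2i+1}$ and $u_{2i+2}$ can change. They are affine in $\alpha$ and equal the parent's arguments at $\alpha=0$. The resulting degree is at most $2r\kappa$, which gives (C2).

This certificate is valid at every step of period $\tau$. Let $O_\tau$ be its support.

In an aligned window of $A^{2i}$ periods, all digits above the $2i$-th are constant. At depth $j\ge i$, the polynomial $\Psi_j$ is therefore fixed, and $y_j$ is a function of the node's address. The digits used by (C3) at that depth are fixed too. Hence, in a given tree, a leaf address is determined by its ancestor's address at depth $i$ and by the path below that ancestor. The union of the supports has size at most
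$$Xq^{ri}J^h\le|V|q^{r(i+1-h)}\le|V|A^{i+1-h}.$$

**Proof of (a): most values are new.** Fix a period. After each step, choose the lexicographically first certificate whose support lies in the player's set. This choice is independent of future symbols. We consider all nodes of all chosen certificates.

Call a node of depth $j<h$ *stale* if its value $y_j$ occurred as the $y_j$ of a depth-$j$ node in an earlier $j$-stage of the period. We claim that
$$\mathbb E[\text{fraction of depth-}j\text{ nodes that are stale}]\le(j+2)\delta.\tag{1}$$

Condition on the history before a $j$-stage, and let $\mathcal L_j$ be the set of those earlier values. For $i=j-1,\dots,0$, let $\mathcal L_i$ consist of the values $g(0)$, where $g$ has degree at most $\Delta$ and takes values in $\mathcal L_{i+1}$ at more than $\Delta$ nonzero points.

Interpolation gives $|\mathcal L_i|\le(q|\mathcal L_{i+1}|)^{\Delta+1}$, and hence $q|\mathcal L_i|\le(q|\mathcal L_{i+1}|)^q$. Since $|\mathcal L_j|\le A^hXJ^h=q^{O_h(1)}$, for large $q$ we obtain
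$$|\mathcal L_0|\le q^{O_h(q^{h-1})}\le\delta|\Sigma|/8 .$$

Call a word $z$ *bad* if $G_x(z)\in\mathcal L_0$ for at least $\delta X$ indices $x$. By Lemma A.1 there are at most $|\mathcal L_0|$ bad words. With probability at least $1-\delta$, the new symbol differs from the corresponding entry of every bad word.

On that event, (C1) shows that at each step of the stage, at most a $\delta$ fraction of the roots have $y_j\in\mathcal L_0$. Now take a node of depth $i<j$ with $y_j\notin\mathcal L_i$. By (C2), at most a fraction $\Delta/(q-1)\le\delta$ of its children have $y_j\in\mathcal L_{i+1}$. So at most a fraction $(j+1)\delta$ of the depth-$j$ nodes are stale. This proves (1).

**Proof of (a): new values give new addresses.** Let $\mu_i\triangleq(J/\delta)^i$. We designate some nodes as *kept*, with the following invariant: for each tree index, $i$-stage and address, at most $\mu_i$ nodes of depth $i$ are kept. All roots are kept, which satisfies the invariant for $i=0$.

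To pass from depth $i$ to depth $i+1$, fix a tree index, an $(i+1)$-stage and an address $u$. Let $\mathcal N$ be the corresponding kept nodes of depth $i$ that are not stale. Then $|\mathcal N|\le A\mu_i$. Nodes of $\mathcal N$ with the same $y_i$ lie in the same $i$-stage, so each value occurs at most $\mu_i$ times.

Call $w\in\mathcal Y$ *heavy* if $H_s(y_i)=w$ for more than $D\mu_i/\delta$ pairs in $\mathcal N\times[D]$. The number of heavy points is at most
$$\delta|\mathcal N|/\mu_i\le\delta A\le\delta|\mathcal Y|/8 .$$
By Lemma A.1, at most $\delta|\mathcal N|/\mu_i$ values are sent to heavy points by $\delta D$ or more indices $s$. These values account for at most $\delta|\mathcal N|$ nodes. So at most a fraction $2\delta$ of the pairs are sent to heavy points.

For every other pair, keep its $q-1$ children. By (C3), a child's address and its $\alpha$ determine both $u$ and $H_s(y_i)$. Each address thus receives at most $(q-1)D\mu_i/\delta=\mu_{i+1}$ kept children, as required.

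By (1), the expected fraction of leaves that are not kept is at most $\sum_{j<h}(j+4)\delta\le1/2$. There are $A^hXJ^h$ leaves, and each element of $V$ corresponds to at most $\mu_h$ kept leaves. The player's expected set size is therefore at least $\frac12\delta^hA^hX=\Omega_h(|V|)$. $\square$

We now turn the game into a stream.

**The stream.** The tasks are the elements of $V$ and a set $W$ of $K+1-|V|$ further tasks. Let $P\triangleq A^{2h}$ and $M\triangleq A^h2^K$. For an integer $n$, let $R\triangleq\lceil|V|n^\beta\rceil$. Take $n$ large enough that
$$MR\le n,\qquad(M+2K)(MR)^\beta\le n^\beta.\tag{2}$$
Since $0<\beta<1$, this holds for all $n$ above some threshold $2^{O(K)}$.

Each of the $P$ periods begins by *training* every task of $V$ for $n$ consecutive rounds. Then, for each step in order and each subset $F\subseteq V$ outside that step's family, the stream presents a *probe*. The probe consists of $R$ sweeps through the tasks of $F\cup W$. A period contains at most $M$ probes.

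**Online cost.** Within a period, let $E$ be the set of tasks in $V$ that have been absent from the bank at some round of its probes so far.

Suppose that $E\notin\mathcal U$ at the end of a step. That step contained the probe $F=E$, during which all of $V\setminus F$ stayed in the bank. Only $|F\cup W|-1$ slots remained, so every sweep started a new life. In this case we say that the period *fails*. The rule pays at least $R$ per failed period.

Let $E_\tau$ be the final set $E$ of period $\tau$. For $p\in E_\tau$, the life containing the training of $p$ in that period has length at least $n$ and ends before the next period. These lives are distinct, so $\mathrm{Cost}\ge n^\beta\sum_\tau|E_\tau|$.

Playing $E$, and switching to $V$ for the rest of a period once it fails, is an online strategy in the selection game. Adding the two cost bounds and applying Lemma A.2(a) gives
$$\mathbb E[\mathrm{Cost}]\ge\tfrac12c_h|V|Pn^\beta.\tag{3}$$

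**Offline cost.** During training, exclude $W$ from the bank. During a probe $F$ in period $\tau$, exclude one task of $O_\tau\setminus F$. Such a task exists because $O_\tau\in\mathcal U$, $F\notin\mathcal U$, and $\mathcal U$ is upward closed. Prune nothing else. This schedule has capacity $K$.

At most $P(M+2K)$ lives contain no training, and each has length at most $MR$. By (2), they cost at most $Pn^\beta$ in total.

A life with $g\ge1$ trainings has length at most $gn+(g+1)MR\le3gn$. At most $|V|$ such lives reach the end of the stream. Every other one ends in the period $\tau$ of its last training, and its task lies in $O_\tau$.

Two lives of the same task, both with $g\ge A^{2i}$, cannot end in the same aligned window of $A^{2i}$ periods. By Lemma A.2(b), at most $PA^{-2i}|V|A^{i+1-h}$ pruned lives therefore have $A^{2i}\le g\le A^{2i+2}$. For every outcome,
$$\mathrm{OPT}_K\le Pn^\beta+(3n)^\beta|V|P\Big(P^{\beta-1}+\sum_{i=0}^{h-1}A^{\,2-h+(i+1)(2\beta-1)}\Big)\le3(h+2)\,|V|Pn^\beta A^{2-2h\gamma}.\tag{4}$$

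Choose $h$ with $h\gamma>1$ and $(2h\gamma-2)/(2h+1)>\gamma-\varepsilon$. By (3) and (4), some fixed stream has
$$\frac{\mathbb E[\mathrm{Cost}]}{\mathrm{OPT}_K}=\Omega_h\big(K^{(2h\gamma-2)/(2h+1)}\big),$$
which exceeds $2K^{\gamma-\varepsilon}$ for large $K$. Taking $n=2^{O(K)}$ gives the stated length. Letting $n\to\infty$ rules out any additive constant. $\square$

### A.2 Proof of Proposition 3.2

Call $(p,i)$ *premature* at time $t$ if the $i$-th round of $p$ does not occur strictly before $t$. Deleting a premature pair from a plan preserves its banks up to time $t$. If $C_t$ is finite, the deletion strictly lowers it. Hence $S_t$ has no premature pairs, and only finitely many plans matter. Distinct plans differ on a singleton block, so minimizers are almost surely unique.

Let $\Phi_t\triangleq C_t(S_t)$, which is nondecreasing with $\Phi_0=0$. Let $\lambda_t(p)\triangleq\lambda(S_t,p,n_t(p))$. Then $\lambda_t(p)>0$ exactly when $p\in B_t(S_t)$. In that case, call the block attaining $\lambda_t(p)$ the *frontier* of $p$ at time $t$. There are at most $K$ frontiers at any time. Define
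$$\mathrm{Serve}\triangleq\sum_t\lambda_t(p_t)^{\beta-1},\qquad\mathrm{Move}\triangleq\sum_t\ \sum_{v\text{ a frontier at }t-1}w_v\,\mathbb 1(v\cap S_t\ne\emptyset).$$
We will use that $\sum_pn_T(p)^\beta\le\mathrm{OPT}_K$, by subadditivity of $n^\beta$.

**Lemma A.3.** $\mathbb E[\Phi_T]=O_\beta(\mathrm{OPT}_K)$.

*Proof.* Let $S^*$ contain $(p,i)$ whenever the $i$-th round of $p$ is the last one served in a life of the optimal schedule. Its banks are subsets of the optimal banks, so $C_T(S^*)<\infty$.

Suppose a block of size $2^j$ contains $(p,i)\in S^*$. Then $i\ge2^j$. Rounds $i-2^j+1,\dots,i$ of $p$ are served by lives whose last served round lies in that range. The lengths $n$ of these lives satisfy $\sum\min\{1,n2^{-j}\}\ge1$. Each life is counted by at most two blocks of that size. Hence
$$\sum_{v:\,v\cap S^*\ne\emptyset}w_v\le2\sum_{\text{lives}}\ \sum_{j\ge0}2^{\beta j}\min\{1,n2^{-j}\}=O_\beta(\mathrm{OPT}_K).\tag{5}$$
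This bounds the expectation of the first sum in $C_T(S^*)$.

In the second sum, each pair of $S^*$ contributes $1$. Each maximal block $v$ disjoint from $S^*$ contributes at most $w_v$. Such a block either is half of a block counted in (5), or has $a=1$. The contributing blocks of task $p$ with $a=1$ have total weight $O_\beta(n_T(p)^\beta)$. The lemma follows from $\Phi_T\le C_T(S^*)$. $\square$

**Lemma A.4.** $\mathrm{Serve}\le\Phi_T$ *and* $\mathbb E[\mathrm{Move}]\le K\,\mathbb E[\Phi_T]$.

*Proof.* The first claim follows by summing
$$\Phi_t-\Phi_{t-1}\ge C_t(S_t)-C_{t-1}(S_t)=\lambda_t(p_t)^{\beta-1}.$$

For the second, fix $v$ and $t$, and condition on all perturbations except $\xi_v$. Let $a_t\in[0,\infty]$ be the least score of a plan disjoint from $v$. Let $b_t+w_v\xi_v$ be the least score of a plan that meets $v$. Neither $a_t$ nor $b_t$ depends on $\xi_v$, and both are nondecreasing in $t$.

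Let $\mathcal E$ be the event that $v$ is a frontier at time $t-1$. The best plan disjoint from $v$ does not depend on $\xi_v$. So, up to a null set, $\mathcal E$ is either empty or equal to $\{w_v\xi_v>z\}$, where $z\triangleq\max\{0,a_{t-1}-b_{t-1}\}$.

Given $\mathcal E$, we have $w_v\xi_v=z+w_v\xi'$ with $\xi'\sim\mathrm{Exp}(1)$. Put $y\triangleq(a_t-b_t-z)/w_v$. Then $S_t$ meets $v$ exactly when $\xi'<y$. Moreover,
$$\Phi_t-\Phi_{t-1}=w_v\min\{y,\xi'\}+(b_t+z-a_{t-1})\ge w_v\min\{y,\xi'\}.$$
For $y>0$ we have $\mathbb E\min\{y,\xi'\}=1-e^{-y}=\Pr(\xi'<y)$. For $y\le0$ this probability is zero, and $\Phi_t\ge\Phi_{t-1}$. In both cases,
$$w_v\Pr(\mathcal E,\ v\cap S_t\ne\emptyset)\le\mathbb E\big[(\Phi_t-\Phi_{t-1})\mathbb 1_{\mathcal E}\big].$$
Sum over $v$ and $t$, using that there are at most $K$ frontiers at each time. $\square$

It remains to bound the cost. We first note that $\lambda_t(p)<\lambda_{t-1}(p)$ only if $S_t$ meets the frontier $v$ of $p$ at time $t-1$. Suppose that $S_t$ is disjoint from $v$. The pair $(p,n_t(p))$ either lies in $v$, or begins the next block of the same size. That next block contains only premature pairs. In both cases $\lambda_t(p)\ge|v|$.

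Now consider a life of $p$ under Algorithm 2 that has length $n$ and ends by pruning. Let $\lambda$ be the largest value of $\lambda_t(p)$ during it. The life contributes at least $n\lambda^{\beta-1}$ to Serve. Since $\lambda_t(p)$ is zero at the time of pruning, the first decrease after the maximum contributes $\lambda^\beta$ to Move. Different lives give different contributions. Finally,
$$n^\beta=\big(K^{1-\beta}n\lambda^{\beta-1}\big)^\beta\big(K^{-\beta}\lambda^\beta\big)^{1-\beta}\le K^{1-\beta}n\lambda^{\beta-1}+K^{-\beta}\lambda^\beta .$$
Lives that reach time $T$ cost at most $\sum_pn_T(p)^\beta$. Lemmas A.3 and A.4 now give
$$\mathbb E[\mathrm{Cost}]\le2K^{1-\beta}\,\mathbb E[\Phi_T]+\mathrm{OPT}_K=O_\beta(K^{1-\beta})\,\mathrm{OPT}_K.\qquad\square$$

### A.3 Proof of Proposition 3.3

**Upper bound.** Let $\Lambda$ be the sum of the smallest credits over all executions of Line 1 of Algorithm 1. Let $\Gamma$ be the credit left at the end. The cost equals the total credit issued, so $\mathrm{Cost}=K\Lambda+\Gamma$.

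Let $(B_t^*)$ be an optimal schedule of capacity $K'$, and put $B^*_{T+1}\triangleq\emptyset$. Regard the leftover credit as subtracted at time $T+1$. Call a subtraction from task $p$ at time $t$ *visible* if $p\notin B_t^*$.

Whenever Line 1 subtracts, $p_t\in B_t^*\setminus B_{t-1}$. So at least $K-K'+1$ of its $K$ subtractions are visible. The visible total is therefore at least $(K-K'+1)\Lambda+\Gamma$.

Fix a life of the algorithm that has a visible subtraction. Suppose the last one occurs at time $t$, after the life has served $n$ rounds. Its visible total is at most $n^\beta$. Since $p\notin B_t^*$, those $n$ rounds are covered by optimal lives whose last served round is among them. By subadditivity, these optimal lives cost at least $n^\beta$. No optimal life is charged twice, so
$$(K-K'+1)\Lambda+\Gamma\le\mathrm{OPT}_{K'},$$
which proves the bound.

**Lower bound.** Take $K$ long tasks and one short task. Repeatedly choose a task outside the current bank of the deterministic rule. Present it for $n$ rounds if it is long, and for one round if it is short. Stop after $N$ long segments. Each segment starts a new life, so $\mathrm{Cost}\ge Nn^\beta$.

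No two short segments are adjacent, so there are at most $N$ of them. Some long task has at most $N/K$ segments. Let it share one slot with the short task, and never prune the other $K-1$ tasks. Then
$$\mathrm{OPT}_K\le\frac{Nn^\beta}{K}+N+K(Nn)^\beta=(1+o(1))\frac{Nn^\beta}{K}$$
as $N,n\to\infty$. Hence no ratio below $K$ is possible. $\square$
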